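# KNOTTED EFFICIENT SETS OF SEMISTRICTLY QUASICONCAVE VECTOR MAXIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For continuous semistrictly quasiconcave objectives on a compact convex set, one of them strictly quasiconcave, the efficient solution set is known to be contractible. We show that it can be a knotted ball, even when all the objectives are strongly concave. In four variables, the least number of objectives for which the efficient set is locally embedded as the cone over a given tame knot equals the stick number of that knot in the 3-sphere. In particular, six objectives are necessary and sufficient for an efficient surface in $\mathbb R^4$ to have a knotted cone point.

*Mathematics Subject Classification.* 90C29, 90C26, 57K10.

*Key words and phrases.* Vector optimization, semistrictly quasiconcave function, efficient solution set, local knot, stick number.

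## 1. Introduction

Much is known about efficient sets as topological spaces in their own right. Contractibility was proved by Peleg [17] for the efficient frontier of a closed convex set, and by Luc [13] for strictly quasiconcave problems. For continuous semistrictly quasiconcave objectives on a compact convex set, the efficient solution set is connected [2]. If one of these objectives is strictly quasiconcave, Huy [12] showed that the set is arcwise connected, homeomorphic to the efficient frontier and, in the bicriteria case, a retract of the feasible region. Benoist [3] obtained contractibility under the same assumption for any number of objectives.

Less is known about the position of the efficient set in the decision space. For unconstrained strongly concave problems it is a continuous image of a simplex [14]. It is a $C^1$-embedded simplex if, in addition, the $m$ objectives are $C^2$ and their Jacobian has rank $m-1$ along it [10]. One might therefore hope to improve the theorems of Huy and Benoist by showing that an efficient set which is a ball is also unknotted.

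We show that this is false, and for surfaces in $\mathbb R^4$ we find exactly how many objectives each local knot requires. The cone over any polyhedral sphere in $S^{n-1}$ is the efficient set of an explicit strongly concave problem (Theorem 3.1). Conversely, under the assumptions of [12], a tame local knot of an efficient surface in $\mathbb R^4$ can be drawn in $S^3$ with at most one geodesic side per objective (Theorem 4.1). Hence the least number of objectives producing a knot is its spherical stick number. If the knot is to occur on the boundary of the feasible region, the answer is the classical stick number. We also show that $m$ objectives produce at most $\frac12\binom m3$ knotted points. We know of no earlier work on the knotting of efficient sets.

Section 2 collects definitions and known facts. The examples are constructed in Section 3, and the lower bounds are proved in Section 4.

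## 2. Preliminaries

Let $m\ge2$ and $I=\{1,\dots,m\}$. Inequalities between vectors are understood componentwise. We study the problem

$$(P)\qquad\begin{cases}\text{Maximize}& F(x)=(f_1(x),\dots,f_m(x))\\ \text{subject to}& x\in X,\end{cases}$$

where $X\subset\mathbb R^n$ is a nonempty compact convex set and $F:X\to\mathbb R^m$ is continuous.

**Definition 2.1.** A point $x\in X$ is *efficient* if no $y\in X$ satisfies $F(y)\ge F(x)$ and $F(y)\ne F(x)$. The set of efficient points is written $E(P)$, or simply $E$.

**Definition 2.2.** A function $f:X\to\mathbb R$ is *quasiconcave* if
$$f(tx+(1-t)y)\ge\min\{f(x),f(y)\}\qquad(x,y\in X,\ 0<t<1).$$
It is *semistrictly quasiconcave* if, moreover, the inequality is strict whenever $f(x)\ne f(y)$, and *strictly quasiconcave* if it is strict whenever $x\ne y$. It is *strongly concave* if $f+\varepsilon\|\cdot\|^2$ is concave for some $\varepsilon>0$.

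Our assumption is that of [12, Theorem 3.1]. It holds in particular for strongly concave objectives.

**(H)** All the $f_i$ are semistrictly quasiconcave, and some $f_{i_0}$ is strictly quasiconcave.

**Lemma 2.1.** (See [12, Theorem 3.1] and [3, Theorem 3.1]) *Under* (H), *the set $E$ is arcwise connected and contractible.*

As in [6] and [12], we apply this to problems in which the objectives are bounded from below. An *open section* is a set $\{y\in X:f_i(y)>\alpha_i\text{ for all }i\in I\}$, where $\alpha_i\in\mathbb R\cup\{-\infty\}$.

**Lemma 2.2.** *Assume* (H).

(i) *For every $y\in X$ there is $z\in E$ with $F(z)\ge F(y)$.*

(ii) *If $x\in E$, $y\in X$ and $F(y)\ge F(x)$, then $y=x$.*

(iii) *If $U$ is a nonempty open section, then $E\cap U\neq\emptyset$, and every continuous map of a sphere into $E\cap U$ extends to a map of the ball into $E\cap U$. In particular, $E\cap U$ is arcwise connected and simply connected.*

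*Proof.* For (i), maximize $\sum_i f_i$ on $\{z\in X:F(z)\ge F(y)\}$. In (ii), if $y\ne x$, the midpoint of $x$ and $y$ is no worse than $x$ in every objective and is better in $f_{i_0}$.

In (iii), nonemptiness follows from (i). Let $Y\subset E\cap U$ be nonempty and compact, and put $X'=\{y\in X:f_i(y)\ge\min_Yf_i\text{ for all }i\}$. The efficient set of $F$ on $X'$ is $E\cap X'$. It is contractible by Lemma 2.1, and $Y\subset E\cap X'\subset E\cap U$. □

We write $B_r$ for the open ball of radius $r$ about $0$, $S=S^{n-1}$ for the unit sphere, and $\hat y=y/\|y\|$ for the radial image of $y\neq0$. A *compact convex subset of $S$* is the radial image of a nonempty compact convex set not containing $0$. If the latter set is a polytope, its image is a *spherical polytope*. Two finite families with the same index set *have the same nerve* if the same subfamilies have nonempty intersection.

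**Definition 2.3.** A *polygon* in $S^3$ is a simple closed curve made of finitely many great circle arcs, its *sides*, each shorter than $\pi$. A *knot* is the image of a polygon under a homeomorphism of $S^3$. Two knots are *equivalent* if a homeomorphism of $S^3$ maps one onto the other.

The *spherical stick number* $s_0(K)$ is the least number of sides of a polygon equivalent to $K$. The *stick number* $s(K)$ is the same minimum over polygons lying in an open hemisphere.

Thus all knots are tame, and mirror images are identified. By central projection, $s(K)$ is the usual stick number of $K$ in $\mathbb R^3$. A sufficiently small displacement of the vertices of a polygon gives an equivalent polygon.

**Example 2.1.** Every nontrivial knot has $s(K)\ge6$. The trefoil has stick number $6$, and the figure-eight knot has stick number $7$ [18]. For $p\ge3$, the $(p,p-1)$ torus knot has stick number $2p$ [1].

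**Lemma 2.3.** *Every nontrivial knot has $s_0(K)\ge6$. The crossing number of any knot $K$ is at most $s_0(K)(s_0(K)-3)/2$.*

*Proof.* Take a polygon with at most five sides. After subdivision and a small displacement, it has five vertices $p_1,\dots,p_5$, any four of which are linearly independent. If $0\notin\operatorname{conv}\{p_1,\dots,p_5\}$, the polygon lies in an open hemisphere and is trivial by Example 2.1. Otherwise the $p_j$ span a 4-simplex with $0$ in its interior. The radial images of its faces $p_1p_2p_3$, $p_1p_3p_4$ and $p_1p_4p_5$ form a polyhedral disc bounded by the polygon, which is again trivial.

The second assertion follows by the counting argument used for polygons in $\mathbb R^3$ (cf. [15]). Put the polygon in general position and project it from a pair of poles along meridians to the equatorial 2-sphere. The sides become great circle arcs shorter than $\pi$. Adjacent arcs do not cross, and any other two cross at most once. □

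**Definition 2.4.** Let $n=4$. A point $x\in E$ has *type $K$* if there is a homeomorphism $g$ of $\mathbb R^4$ onto an open neighborhood of $x$ such that
$$g(0)=x,\qquad g^{-1}(E)=\{tu:t\ge0,\ u\in K\}.$$
It is a *knotted point* if it has type $K$ for a nontrivial knot $K$.

Near a knotted point, $E$ is a surface that no local homeomorphism of $\mathbb R^4$ can flatten, because the group $\pi_1(S^3\setminus K)$ of a nontrivial knot is not cyclic [16].

A *peripheral subgroup* of $\pi_1(S^3\setminus K)$ is a conjugate of the image of the fundamental group of the torus bounding a tubular neighborhood of $K$.

**Lemma 2.4.** (See [16], [19, Corollary 6.5] and [8]) *If an isomorphism $\pi_1(S^3\setminus K)\to\pi_1(S^3\setminus K')$ maps a peripheral subgroup into a peripheral subgroup, then the knots $K$ and $K'$ are equivalent.*

Here [16] covers the case of a trivial knot. In the remaining case, Waldhausen's theorem gives a homeomorphism of the knot exteriors, and the theorem of Gordon and Luecke gives the equivalence.

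## 3. Knotted balls as efficient sets

We first show that, outside a finite union of convex polyhedral cones, one can approach all the cones simultaneously at a uniform rate.

**Lemma 3.1.** *Let $C_0,\dots,C_m\subset\mathbb R^n$ be closed convex polyhedral cones, and let $d_j(y)=\operatorname{dist}(y,C_j)$. There is $c>0$ such that for every $y\notin\bigcup_jC_j$ some unit vector $v$ satisfies*
$$\langle\nabla d_j(y),v\rangle\le-c\qquad(j=0,\dots,m).$$

*Proof.* Each $d_j$ is convex, and outside $C_j$ it is differentiable with a gradient of norm one. By Hoffman's error bound [11], there is $H\ge1$ such that
$$\operatorname{dist}\Big(y,\bigcap_{j\in J}C_j\Big)\le H\max_{j\in J}d_j(y)$$
for all $y$ and all nonempty $J$.

Fix $y\notin\bigcup_jC_j$ and renumber so that $d_0(y)\le\dots\le d_m(y)$. Let $q_k$ be the point of $C_0\cap\dots\cap C_k$ nearest to $y$. Put $r_k=\|q_k-y\|$ and $v_k=(q_k-y)/r_k$, so that $0<r_k\le Hd_k(y)$. For $j\le k$, convexity gives
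$$\langle\nabla d_j(y),v_k\rangle\le-d_j(y)/r_k.$$
The right side is negative, and it is at most $-1/H$ when $j=k$. Hence $w=\sum_{k=0}^m(3H)^kv_k$ satisfies
$$\langle\nabla d_j(y),w\rangle\le\sum_{k<j}(3H)^k-\frac{(3H)^j}{H}\le-\frac1{2H}$$
for every $j$. Since $\|w\|\le(3H)^{m+1}$, we may take $v=\hat w$. □

**Theorem 3.1.** *Let $L=L_1\cup\dots\cup L_m\subset S^{n-1}$ be a union of spherical polytopes that is homeomorphic to $S^{k-1}$, where $k\ge1$. Let $C_j$ be the closed cone generated by $L_j$, and let $a_j$ be a unit vector with $\langle a_j,\cdot\rangle>0$ on $L_j$. For every sufficiently small $\delta>0$ there is $\varepsilon>0$ such that the strongly concave objectives*
$$f_j(y)=\delta\langle a_j,y\rangle-\operatorname{dist}(y,C_j)-\varepsilon\|y\|^2\qquad(j\in I)\tag{3.1}$$
*on $X=\overline B_1$ have as their efficient set the $k$-ball*
$$E(P)=\{tu:0\le t\le1,\ u\in L\}.$$

*Proof.* Put $C=\bigcup_{j\in I}C_j$ and $C_0=\{0\}$, and take $c$ from Lemma 3.1. Let $0<\delta<\min\{c,1\}$ be so small that the $2\delta$-neighborhood of $L$ in $S$ retracts onto $L$. Define
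$$g_j(y)=\delta\langle a_j,y\rangle-d_j(y)-\|y\|^2\qquad(j\in I),$$
and let $E_r$ be the efficient set of $(g_1,\dots,g_m)$ on $\overline B_r$. At a point $y\notin C$, the direction given by Lemma 3.1 strictly decreases the norm $d_0$ and strictly increases every $g_j$. Therefore
$$E_r\subset C\qquad(r>0).\tag{3.2}$$

We claim that $E_1$ contains a neighborhood of $0$ in $C$. We use the standard carrier construction (cf. [4]). Let $U_j=\{y\in\overline B_1:g_j(y)>0\}$, and triangulate $L$ so that each $L_j$ is a subcomplex. For a simplex $\tau$, let $U_\tau$ be the intersection of those $U_j$ for which $\tau\subset L_j$.

The open section $U_\tau$ is nonempty, since it contains the small positive multiples of any point of $\tau$. Also $U_{\tau'}\subset U_\tau$ when $\tau'$ is a face of $\tau$. By Lemma 2.2(iii) and induction over the skeleta, there is a continuous map $h:L\to E_1$ with $h(\tau)\subset U_\tau$ for every $\tau$. In particular, $h(L_j)\subset U_j$.

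Both $L_j$ and $U_j$ lie in the convex cone $\{y:d_j(y)<\delta\langle a_j,y\rangle\}$. This cone does not contain $0$, and its unit vectors are within $2\delta$ of $L_j$. We may therefore project the linear homotopy from the inclusion of $L$ to $h$ radially to $S$, and then retract it onto $L$. By (3.2), $\hat h$ takes values in $L$. Thus $\hat h:L\to L$ is homotopic to the identity.

Identify $(C,L)$ with $(\mathbb R^k,S^{k-1})$. We have shown that $h$ is not null-homotopic in $C\setminus\{0\}$. Hence it is not null-homotopic in $C\setminus\{y\}$ for any $y\in C$ sufficiently near $0$. But $h$ is null-homotopic in $E_1\subset C$, by Lemma 2.1. All these points $y$ must belong to $E_1$, which proves the claim.

Choose $\varepsilon\in(0,1]$ with $C\cap\overline B_\varepsilon\subset E_1$. These points remain efficient on $\overline B_\varepsilon$, so (3.2) gives $E_\varepsilon=C\cap\overline B_\varepsilon$. Since $f_j(y)=g_j(\varepsilon y)/\varepsilon$, the theorem follows. □

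Taking for $L$ a knotted polyhedral $(n-3)$-sphere, we obtain knotted efficient balls in $\mathbb R^n$ for every $n\ge4$. For $n=4$ we record the number of objectives used.

**Corollary 3.1.** *For every knot $K$ there is a problem in $\mathbb R^4$ with $s_0(K)$ strongly concave objectives whose efficient set is a closed disc with a point of type $K$. With $s(K)$ objectives, this point can be placed on the boundary of $X$.*

*Proof.* Apply Theorem 3.1 to the sides of a polygon equivalent to $K$. If the polygon lies in an open hemisphere, replace $\overline B_1$ by the corresponding closed half-ball. This half-ball contains $E$, so by Lemma 2.2(i) the efficient set does not change. □

## 4. The number of objectives in the case $n=4$

In this section $n=4$, $S=S^3$, and (H) is assumed. We shall extract a polygon from the upper level sets of the objectives and compare its complement with that of $E$.

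The first lemma is a variant, for unions of convex sets, of the isotopy argument of Grove and Shiohama [9].

**Lemma 4.1.** *Let $(A_j)$ and $(Q_j)$ be finite families of compact convex subsets of $S$ with the same nerve and with $A_j\subset Q_j$. Put $A=\bigcup_jA_j$ and $Q=\bigcup_jQ_j$.*

(i) *The inclusion $S\setminus Q\to S\setminus A$ is a homotopy equivalence.*

(ii) *For every neighborhood $\Omega$ of $A$, the inclusion $Q\setminus A\to S\setminus A$ is homotopic to a map into $\Omega\setminus A$.*

*Proof.* Choose compact convex neighborhoods $Q_j'$ of the $Q_j$, so small that the nerve is unchanged. For $u\in S$, the sets $A_j$ with $u\in Q_j'$ have a common point, and some neighborhood of $u$ misses all the other $Q_j'$. A partition of unity thus gives a smooth map $b:S\to\mathbb R^4$ with $b(u)\in\operatorname{conv}A_j$ whenever $u\in Q_j'$. Let $(h_t)$ be the flow of the Lipschitz tangent field
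$$\xi(u)=\operatorname{dist}(u,A)\,\big(b(u)-\langle b(u),u\rangle u\big).$$
This flow fixes every point of $A$.

Use central projection as a chart on an open hemisphere containing $Q_j'$. In this chart the field on $Q_j'$ has the form
$$\gamma(u)\operatorname{dist}(u,A)\,(a(u)-u),\qquad a(u)\in A_j,\tag{4.1}$$
with $\gamma$ continuous and positive. Hence every compact convex set between $A_j$ and $Q_j'$ is forward invariant. In particular, the compact sets $h_t(Q)$ decrease as $t$ increases. We claim that
$$\bigcap_{t\ge0}h_t(Q)=A.\tag{4.2}$$

Suppose that $u\notin A$ belongs to the intersection. Its backward orbit stays in $Q$, and so, by forward invariance, in a single $Q_j$. Let $\delta_i$ be the distance to $A_i$ in the $i$th chart. For small $\eta>0$, the sets $\{\delta_i\le\eta\}$ are forward invariant and do not contain $u$. The backward orbit therefore keeps a positive distance from $A$.

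By (4.1) and the convexity of $\delta_j$, we have $\frac d{dt}\delta_j\le-c\,\delta_j$ along this orbit, for some $c>0$. Thus $\delta_j(h_{-t}(u))\ge e^{ct}\delta_j(u)$ for $t\geq0$, contrary to the compactness of $Q_j$. This proves (4.2), and (ii) follows.

For $t\ge0$, the map $h_{-t}$ sends each of $S\setminus A$ and $S\setminus Q$ into itself. By (4.2), it sends any given compact subset of $S\setminus A$ into $S\setminus Q$ once $t$ is large. The inclusion in (i) is therefore a weak homotopy equivalence. Both spaces are open subsets of $S$, so Whitehead's theorem gives (i). □

For $x\in E$ and $i\in I$, define
$$U_i(x)=\{y\in X:f_i(y)>f_i(x)\}.$$
In Lemmas 4.2–4.4 we fix a point $x$ that has an open neighborhood $D$ in $E$ homeomorphic to $\mathbb R^2$. We normalize so that $x=0$ and $F(0)=0$, and write $U_i=U_i(0)$. These sets are convex open sections. By Lemma 2.2(ii) they cover $E\setminus\{0\}$, and semistrict quasiconcavity gives
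$$y\in U_i,\quad 0<t\le1\quad\Longrightarrow\quad ty\in U_i.\tag{4.3}$$

**Lemma 4.2.** *After a renumbering of the objectives, there is $N$ with $3\le N\le m$ for which the following hold, the index $j$ being read modulo $N$.*

(i) *$U_j\cap U_{j+1}\ne\emptyset$ for every $j$. No other two of the sets $U_1,\dots,U_N$ meet, and no three have a common point.*

(ii) *If $N\ge6$, then no $U_i$ with $i\in I$ meets each of $U_j$, $U_{j+2}$ and $U_{j+4}$.*

(iii) *The set $W=U_1\cup\dots\cup U_N$ contains every point of $E\setminus\{0\}$ sufficiently near $0$.*

*Proof.* Orient $D$. For $y\in D$, contractibility of $E$ and excision give isomorphisms of singular homology groups
$$H_1(E\setminus\{y\})\cong H_2(E,E\setminus\{y\})\cong H_2(D,D\setminus\{y\})\cong\mathbb Z.$$
Thus each loop $c$ in $E\setminus\{y\}$ has a winding number $w(c,y)$. This number is locally constant in $y$ off the loop, and for loops in $D$ it is the planar winding number.

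Define the *order* of a loop in $E\setminus\{0\}$ to be the least number of consecutive paths into which it can be cut so that each path lies in some $U_i$. Among the loops with $w(c,0)\ne0$, choose one, $c=c_1\cdots c_N$, of least order $N$, with $c_j$ lying in $U_{i_j}$. Then $c$ is not homologous in $E\setminus\{0\}$ to a sum of loops of smaller order. All auxiliary points and paths below are taken in $E$, as Lemma 2.2(iii) allows.

Loops of order one are null-homotopic in $E\setminus\{0\}$, so $N\ne1$. If $N=2$, a path in $U_{i_1}\cap U_{i_2}$ joining the two junction points splits $c$ into loops of order one. Hence $N\ge3$.

Suppose that $U_{i_j}$ meets $U_{i_l}$, where $j<l$ are not cyclically adjacent. Join $c_j$ to a common point within $U_{i_j}$, and join that point to $c_l$ within $U_{i_l}$. This splits $c$ into loops of orders at most $l-j+1$ and $N-l+j+1$. Both are less than $N$, a contradiction.

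If $N=3$ and the three sets have a common point, join it to the three junction points within the pairwise intersections. This splits $c$ into loops of order one, again a contradiction. Finally, $i_j\ne i_{j+1}$ by minimality. The indices $i_j$ are therefore distinct, and renumbering so that $i_j=j$ gives (i).

If $U_i$ met each of $U_j,U_{j+2},U_{j+4}$, we could join a point of $U_i$ to $c_j,c_{j+2},c_{j+4}$ through the three intersections. This would split $c$ into loops of orders at most $4$, $4$ and $N-2$. This proves (ii).

For (iii), let $y\in D\setminus\{0\}$ be so near $0$ that $w(c,y)$ is defined and nonzero. Suppose that $y\notin W$. The open sections
$$X_\varepsilon=\{z\in X:f_i(z)>-\varepsilon\text{ for all }i\}$$
shrink to $\{0\}$ as $\varepsilon\downarrow0$, by compactness and Lemma 2.2(ii). By (4.3), each $X_\varepsilon$ meets every $U_j\cap U_{j+1}$. So there is a loop $c'=c_1'\cdots c_N'$ with $c_j'$ lying in $E\cap U_j\cap X_\varepsilon$.

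Join corresponding junction points of $c$ and $c'$ within the sets $E\cap U_j\cap U_{j+1}$. Since each $E\cap U_j$ is simply connected, $c$ and $c'$ are homotopic in $E\cap W$. Hence $w(c',y)\ne0$. But for small $\varepsilon$ the loop $c'$ lies in a disc of $D$ that misses $y$, a contradiction. □

Choose $p_j\in U_{j-1}\cap U_j$, and let $e_j$ be the radial image of the segment $[p_j,p_{j+1}]\subset U_j$. By (4.3), the family $(e_j)$ has the same nerve as $(U_1,\dots,U_N)$. Thus nonadjacent arcs are disjoint and no three arcs have a common point. The latter fact shows that no arc reduces to a point. It also shows that adjacent arcs do not overlap, since otherwise one would contain the far end of the other. Hence
$$\Gamma=e_1\cup\dots\cup e_N$$
is a polygon with $N$ sides.

The sets $U_j$ are open only relative to $X$. The next lemma allows us to treat boundary points of $X$ as well as interior points.

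**Lemma 4.3.** *There are open convex polyhedral cones $G_j\supset U_j$ $(j=1,\dots,N)$, not containing $0$, such that $(G_j)$ and $(U_1,\dots,U_N)$ have the same nerve.*

*Proof.* We work in the linear span of $X$, taking interiors there, and afterwards extend the linear forms obtained to $\mathbb R^4$.

Let $J\subset\{1,\dots,N\}$ be minimal with $\bigcap_{j\in J}U_j=\emptyset$. By (4.3), the open convex cones generated by the sets $\operatorname{int}U_j$, $j\in J$, have no common point. The Dubovitskii–Milyutin separation theorem [7] gives linear forms $\ell_j$, not all zero, such that $\sum_{j\in J}\ell_j=0$ and $\ell_j\ge0$ on $U_j$.

Fix $i\in J$. By minimality there is $w\in\bigcap_{j\in J\setminus\{i\}}\operatorname{int}U_j$. At least two of the forms are nonzero, so $\ell_i(w)=-\sum_{j\ne i}\ell_j(w)<0$. If $\ell_i$ vanished at some $y\in U_i$, points of $(y,w]$ near $y$ would lie in $U_i$ and have $\ell_i<0$. Thus $\ell_i>0$ on $U_i$.

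The half-spaces $\{\ell_j>0\}$, $j\in J$, have no common point. Every $j\le N$ belongs to at least one such minimal set $J$. Let $G_j$ be the intersection of the corresponding half-spaces $\{\ell_j>0\}$. □

Put $G=\bigcup_jG_j$. Call $Q\subset S$ a *thickening* of $\Gamma$ if $Q=\bigcup_jQ_j$, where the $Q_j$ are compact convex subsets of $S$ and $e_j\subset Q_j\subset G_j$. Lemma 4.1 applies to every thickening, with $A=\Gamma$. Moreover, every compact subset of $S\cap G$ lies in a thickening: write it as a union of compact sets $Z_j\subset G_j$, and take the radial images of $\operatorname{conv}(Z_j\cup e_j)$.

**Lemma 4.4.** *Let $O$ be a neighborhood of $0$ in $\mathbb R^4$. There are an open ball $B\subset O$ about $0$, with $(E\cap B)\setminus\{0\}\subset G$, and a continuous map $\psi:B\setminus E\to S\setminus\Gamma$ with the following properties.*

(i) *The inclusion $B\setminus E\to O\setminus E$ is homotopic to $\kappa\circ\psi$ for some continuous $\kappa:S\setminus\Gamma\to O\setminus E$.*

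(ii) *If $O'\subset B$ is a neighborhood of $0$ and $O'\setminus E$ is arcwise connected, then $\psi$ maps $\pi_1(O'\setminus E)$ onto $\pi_1(S\setminus\Gamma)$.*

(iii) *If $Z\subset(B\cap G)\setminus E$ is compact and $\Omega$ is a neighborhood of $\Gamma$, then $\psi|_Z$ is homotopic in $S\setminus\Gamma$ to a map into $\Omega\setminus\Gamma$.*

*Proof.* The map $\psi$ will push each point along a ray directed away from the efficient points that dominate it.

*Step 1: choice of radii.* Choose $\rho>0$ so that $\overline B_\rho\subset O$ and $E\cap\overline B_\rho$ is a compact subset of $W\cup\{0\}$. This is possible by Lemma 4.2(iii) and the local compactness of $D$. Choose compact convex sets $Y_j\subset U_j$ $(j\le N)$ that cover $E\cap\rho S$ and satisfy $p_j,p_{j+1}\in Y_j$. Their radial images form a thickening $Q$ of $\Gamma$. Put
$$T=\{ty:0\le t\le1,\ y\in Y_1\cup\dots\cup Y_N\}.$$
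By (4.3), $T$ is a compact subset of $W\cup\{0\}$. Fix $\sigma\in(0,\rho)$ smaller than every $\operatorname{dist}(0,Y_j)$. For $y\notin T$ we then have
$$\|y\|\le\sigma\ \Longrightarrow\ \hat y\notin Q,\qquad\qquad\|y\|\le\rho\ \Longrightarrow\ \rho\hat y\notin E.\tag{4.4}$$

Let $\varphi=\max_{j\le N}f_j$, and let $\eta>0$ be its minimum on $T\setminus B_\sigma$. Let $\Pi$ be the nearest point projection onto $X$, and put
$$M(y)=\{z\in X:F(z)\ge F(\Pi y)\}.$$
By compactness and Lemma 2.2(ii), $M(y)$ shrinks to $\{0\}$ as $y\to0$. Choose an open ball $B\subset B_\sigma$ about $0$ such that $\varphi<\eta$ on $B\cap X$ and $M(y)\subset B_\rho$ for all $y\in B$.

*Step 2: a continuous field of rays.* For $y\in B\setminus E$ and $v\ne0$, consider the following conditions on the ray $y_t=y+tv$, $t\ge0$:

(a) the ray misses $E\cap\overline B_\rho$;

(b) the ray misses $T\setminus B_\sigma$;

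(c) whenever $y_t\in T$, the segment $[y,y_t]$ lies in $G$.

The pairs $(y,v)$ satisfying all three conditions form an open set $\mathcal R$. Indeed, $E\cap\overline B_\rho$, $T\setminus B_\sigma$ and $T$ are compact and $G$ is open, so the failure of any one condition persists under limits with $v\neq0$.

For $y\in B\setminus E$, define
$$\Phi(y)=y-\operatorname{conv}\big(E\cap M(y)\big).$$
The map $y\mapsto E\cap M(y)$ has nonempty values, closed graph and bounded range. Hence $\Phi$ is upper semicontinuous, with nonempty compact convex values. We claim that its graph lies in $\mathcal R$. Let $v=y-z$ with $z\in\operatorname{conv}(E\cap M(y))\subset M(y)$.

If $y\notin X$, then $v\neq0$ and the whole ray misses $X$, so (a)–(c) hold.

Let $y\in X$. By the strict quasiconcavity of $f_{i_0}$, the point $y$ is an extreme point of $M(y)$. As $y\notin E$, it follows that $z\ne y$. If $y_t\in X$ and $f_i(y_t)>f_i(y)$, then $y$ lies strictly between $y_t$ and $z$, while $f_i(z)\ge f_i(y)$. This is impossible for a semistrictly quasiconcave function. Thus $F(y_t)\le F(y)$. Repeating the argument with $y_{t'}$ in place of $y$, we obtain
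$$F(y_t)\le F(y_{t'})\le F(z)\qquad(0\le t'\le t,\ y_t\in X).\tag{4.5}$$
Now (a) follows from Lemma 2.2(ii), since $y_t\ne z$. Condition (b) follows from $\varphi(y)<\eta$. If $y_t\in T$, then $y_t\ne0$ by (a), so $y_t\in U_j$ for some $j\le N$. By (4.5), $[y,y_t]\subset U_j\subset G$. This proves (c) and the claim.

We now use Cellina's approximation argument [5]. Cover $B\setminus E$ by open sets $V$ for which there is an open convex set $C_V\supset\Phi(V)$ with $V\times C_V\subset\mathcal R$. Take a locally finite partition of unity $(\theta_k)$ subordinate to a star refinement of this cover. Choose $y^k$ with $\theta_k(y^k)>0$ and $v^k\in\Phi(y^k)$, and put $v(y)=\sum_k\theta_k(y)v^k$.

For each $y$, a single set $V$ contains $y$ and all the $y^k$ with $\theta_k(y)>0$. Hence $(y,v(y))\in V\times C_V\subset\mathcal R$.

From now on $y_t=y+tv(y)$. This ray crosses $\sigma S$ and $\rho S$ at unique times $t_\sigma(y)<t_\rho(y)$, which depend continuously on $y$. Define
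$$\psi(y)=y_{t_\sigma(y)}/\sigma.$$
By (b) and (4.4), $\psi$ takes its values in $S\setminus Q\subset S\setminus\Gamma$.

*Step 3: proof of* (i). First move $y$ along its ray until time $t_\rho(y)$. By (a), this takes place in $O\setminus E$. Then follow the points $\rho\hat y_t$ as $t$ decreases from $t_\rho(y)$ to $t_\sigma(y)$. By (b) and (4.4), these points also lie in $O\setminus E$. Thus the inclusion is homotopic to $y\mapsto\rho\psi(y)$.

Multiplication by $\rho$ maps $S\setminus Q$ into $O\setminus E$. Composing it with a homotopy inverse of the inclusion $S\setminus Q\to S\setminus\Gamma$, given by Lemma 4.1(i), we obtain $\kappa$.

*Step 4: proof of* (ii). The compact polyhedron $\Sigma=S\setminus G$ is a strong deformation retract of some open set $V\subset S\setminus\Gamma$. The compact set $S\setminus V\subset G$ lies in a thickening $Q'$, so
$$\Sigma\subset S\setminus Q'\subset V\subset S\setminus\Gamma.$$
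By Lemma 4.1(i), $V$ is nonempty, and hence so is $\Sigma$. The same lemma shows that, for a base point in $\Sigma$, the inclusion maps $\pi_1(\Sigma)\cong\pi_1(V)$ onto $\pi_1(S\setminus\Gamma)$.

For small $\delta>0$ we have $\delta\Sigma\subset O'\setminus E$. A ray starting in $\delta\Sigma$ misses $T$, by (c). By (4.4), the radial images of these rays, up to time $t_\sigma$, give a homotopy in $S\setminus\Gamma$ from the inclusion of $\Sigma$ to the map $u\mapsto\psi(\delta u)$. This proves (ii).

*Step 5: proof of* (iii). For $y\in Z$, put
$$\alpha(y)=\max\big(\{0\}\cup\{t\geq0:y_t\in T\}\big),\qquad\beta(y)=\min\big(\{t_\sigma(y)\}\cup\{t\geq0:y_t\notin G\}\big).$$
The function $\alpha$ is upper semicontinuous and $\beta$ is lower semicontinuous. Since $Z\subset G$, conditions (b) and (c) give $\alpha<\beta$. A partition of unity yields a continuous function $\tau$ on $Z$ with $\alpha<\tau<\beta$.

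For $\tau(y)\le t\le t_\sigma(y)$ we have $\hat y_t\notin Q$, by (4.4). Thus $\psi|_Z$ is homotopic in $S\setminus\Gamma$ to the map $y\mapsto\hat y_{\tau(y)}$. The image of this map is a compact subset of $(S\cap G)\setminus\Gamma$, so it lies in a thickening of $\Gamma$. Lemma 4.1(ii) completes the proof. □

We can now prove the converse of Corollary 3.1.

**Theorem 4.1.** *Assume* (H) *and $n=4$. If $E(P)$ has a point $x$ of type $K$, then $m\ge s_0(K)$. If, in addition, $x$ lies on the boundary of $X$, then $m\ge s(K)$.*

*Proof.* Normalize so that $x=0$ and $F(0)=0$. We show that the polygon $\Gamma$ constructed above is equivalent to $K$.

Let $g:\mathbb R^4\to O$ be as in Definition 2.4, and apply Lemma 4.4 to $O$. Choose $r>0$ with $O'=g(B_{2r})\subset B$. The map $u\mapsto g(ru)$ from $S\setminus K$ to $O'\setminus E$ is a homotopy equivalence, and so is the inclusion $O'\setminus E\to O\setminus E$. Define
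$$\chi:S\setminus K\to S\setminus\Gamma,\qquad\chi(u)=\psi(g(ru)).$$
The induced homomorphism $\chi_*$ of fundamental groups is injective by Lemma 4.4(i) and surjective by Lemma 4.4(ii).

The compact set $g(rK)$ lies in the open set $G$. Hence the boundary torus of a sufficiently thin tubular neighborhood of $K$ is sent by $u\mapsto g(ru)$ into $(B\cap G)\setminus E$. By Lemma 4.4(iii), the restriction of $\chi$ to this torus is homotopic to a map into $\Omega\setminus\Gamma$, where $\Omega$ is a tubular neighborhood of $\Gamma$. Thus $\chi_*$ maps a peripheral subgroup into a peripheral subgroup. By Lemma 2.4, $K$ and $\Gamma$ are equivalent, and $s_0(K)\le N\le m$.

If $0$ is a boundary point of $X$, then $\Gamma$ lies in a closed hemisphere. A small displacement of its vertices puts it in the open hemisphere, so $s(K)\le N\le m$. □

Combining Theorem 4.1 with Corollary 3.1, Lemma 2.3 and Example 2.1, we obtain the exact answer.

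**Corollary 4.1.** *Among problems in $\mathbb R^4$ satisfying* (H), *the least number of objectives for which $E(P)$ can have a point of type $K$ is $s_0(K)$. It is $s(K)$ if the point is required to lie on the boundary of $X$. Both minima are attained with strongly concave objectives and with $E(P)$ a closed disc.*

*In particular, a knotted point can occur with six objectives but not with fewer. For each $m$, only finitely many knot types occur.*

The lemmas also give information when the surface is not assumed to be locally a cone.

**Corollary 4.2.** *Assume* (H), *$n=4$ and $m\le5$. Let $x$ have an open neighborhood in $E$ homeomorphic to $\mathbb R^2$. Then every neighborhood $O$ of $x$ in $\mathbb R^4$ contains a ball $B$ about $x$ such that the inclusion $B\setminus E\to O\setminus E$ factors, up to homotopy, through a circle.*

*Proof.* By Lemma 2.3, $\Gamma$ is trivial, so $S\setminus\Gamma$ is homotopy equivalent to a circle. Apply Lemma 4.4(i). □

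Finally, the number of objectives also limits the number of knotted points.

**Theorem 4.2.** *Assume* (H) *and $n=4$. Then $E(P)$ has at most $\frac12\binom m3$ knotted points.*

*Proof.* Let $x$ be a knotted point. By the proof of Theorem 4.1 and Lemma 2.3, the cycle of Lemma 4.2 has length $N\ge6$. Its positions $1,3,5$ and $2,4,6$ give two distinct triples $J\subset I$ with the following property: the sets $U_j(x)$, $j\in J$, are nonempty and pairwise disjoint, and no $U_i(x)$ meets all three. It suffices to show that a triple cannot have this property at two efficient points $x\ne y$.

Suppose that it does. For $i\in I$ and $j\in J$,
$$f_i(y)>f_i(x),\quad f_j(y)\ge f_j(x)\quad\Longrightarrow\quad U_i(x)\cap U_j(x)\ne\emptyset.\tag{4.6}$$
Indeed, moving $y$ slightly towards a point of $U_j(x)$ gives a point of the intersection, by continuity and semistrict quasiconcavity. The same implication holds with $x$ and $y$ interchanged.

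Consequently, if one of the three numbers $f_j(y)-f_j(x)$, $j\in J$, is nonzero, then each of the other two has the opposite sign. Applying this again to one of those two gives a contradiction. So all three numbers vanish.

By Lemma 2.2(ii), there is $i\in I$ with $f_i(y)>f_i(x)$. Now (4.6) shows that $U_i(x)$ meets all three sets $U_j(x)$, $j\in J$, a contradiction. □

Note that the corners of the functions (3.1) are essential. If all the objectives are differentiable with nonzero gradients at an interior point $x$ of $X$, then $x$ is not knotted. Otherwise, by (4.3), the cones generated by $U_1$, $U_3$ and $U_5$ would contain three pairwise disjoint open half-spaces.

We do not know the best bound in Theorem 4.2, nor the least number of objectives needed for a knotted $(n-2)$-ball when $n\ge5$.
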